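# A SHORT CONVERGENCE PROOF FOR A PROJECTION METHOD WITH ALTERNATED INERTIA FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Liu, Zhong and Zhang proved that two versions of a self-adaptive projection method with alternated inertia converge for consistent split feasibility problems given by convex level sets in Euclidean spaces. We give one short, self-contained proof for both versions. The extrapolated points obey a one-step recursion without inertia and are eventually Fejér monotone, so the even and odd iterates need no separate analysis. The auxiliary closed convex set in the method may be a fixed set containing a solution, or a varying set containing all solutions. For the second version, whose inertial parameters were required to be negative, the proof also admits a range of positive values.

**Keywords.** Alternated inertia; Fejér monotonicity; Projection and contraction method; Split feasibility problem.

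## 1. Introduction

This paper concerns the split feasibility problem (SFP) of Censor and Elfving [1]:

$$\text{find}\quad x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

Here $A$ is a real $M\times N$ matrix, and $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$ are closed convex sets.

Byrne's CQ algorithm [2] solves (1.1) by means of projections onto $C$ and $Q$. For level sets of convex functions, Yang [3] showed that projections onto half-spaces suffice. The projection and contraction methods of He [4] (see also Cai, Gu and He [5]) were adapted to the SFP by Dong, Tang, Cho and Rassias [6] and by Dong and Jiang [7]. Alternated inertia, in which one extrapolates at every second iteration, is due to Mu and Peng [8]. Iutzeler and Hendrickx [9] studied it for averaged operators, and it was applied to the SFP in [10, 11].

Dong, Liu, Zhong and Zhang [12] equipped the method of [7] with alternated inertia and a self-adaptive stepsize. Their algorithm, recalled in Section 3, has a relaxation parameter $\gamma\in(0,2)$, inertial parameters $\alpha_k$, and two versions, (I) and (II). Their main results [12, Theorems 3.1 and 3.2] give convergence to a solution when, for some $\varepsilon>0$,

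$$-1+\varepsilon<\alpha_k<\frac{2-\gamma}{\gamma}-\varepsilon\ \text{ in (I)},\qquad -1+\varepsilon<\alpha_k<-\varepsilon\ \text{ in (II)}. \tag{1.2}$$

Their proof, the only one we know for this algorithm, combines the estimates of two consecutive iterations to control the even iterates $x^{2k}$. It then transfers the resulting limits to the odd iterates and to the extrapolated points $w^k$, and ends with a case distinction on parity. Two basic estimates are taken from [7], and version (II) needs its own two-step computation.

We follow the sequence $\{w^k\}$ instead. It satisfies

$$w^{k+1}=w^k+t_k(x^{k+1}-w^k),\qquad t_k\in\{1,\,1+\alpha_{k+1}\},$$

so a single estimate along the ray from $w^k$ through $x^{k+1}$ is enough. This removes the two-step estimates, the transfer of limits and the case distinction. It also replaces the upper bound $-\varepsilon$ for version (II) by $(2-\gamma)/2-\varepsilon$.

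The ingredients have the following sources. The link between alternated inertia and alternated relaxation was pointed out in [9, Section 3.3], in the setting of one fixed averaged operator. Inequality (3.8) and the bound $\rho_k\ge1/2$ below are standard devices for projection and contraction methods [4, 5], here with the additional residual term of [6, 7]. The lower bound on the stepsizes is obtained as in [12], and the feasibility of cluster points as in [3]. Our contribution is to combine them into a one-step proof that covers both versions and the larger parameter range. No result of these papers is assumed.

Section 2 collects elementary facts about projections. Section 3 contains the algorithm and the convergence proof. Section 4 gives an example concerning varying auxiliary sets, and Section 5 concludes.

## 2. Preliminaries

The projection $P_K$ onto a nonempty closed convex set $K$ satisfies

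$$\langle x-P_Kx,\,u-P_Kx\rangle\le0,\quad\forall u\in K, \tag{2.1}$$

and $I-P_K$ is nonexpansive. A real-valued convex function on a Euclidean space is continuous and subdifferentiable, and its subgradients are bounded on bounded sets. These textbook facts can be found in [13].

As in [12], let

$$C=\{x\in\mathbb R^N:c(x)\le0\},\qquad Q=\{v\in\mathbb R^M:q(v)\le0\},$$

where $c$ and $q$ are real-valued convex functions, and let $\Gamma$ be the solution set of (1.1). Given a point $w^k$, choose $\xi^k\in\partial c(w^k)$ and $\eta^k\in\partial q(Aw^k)$, and put

$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{v:q(Aw^k)+\langle\eta^k,v-Aw^k\rangle\le0\}.$$

The subgradient inequality gives $C\subseteq C_k$ and $Q\subseteq Q_k$. We assume $\Gamma\ne\emptyset$ and define

$$F_k(y)=(I-P_{C_k})y+A^T(I-P_{Q_k})Ay,\qquad p_k(y)=\|(I-P_{C_k})y\|^2+\|(I-P_{Q_k})Ay\|^2.$$

Each $F_k$ is Lipschitz continuous with constant $L=1+\|A\|^2$.

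**Lemma 2.1.** *For all $y\in\mathbb R^N$ and $z\in\Gamma$,*

$$\langle F_k(y),y-z\rangle\ge p_k(y), \tag{2.2}$$

*and*

$$\begin{aligned}c(w^k)&\le\|\xi^k\|\big(\|w^k-y\|+\sqrt{p_k(y)}\big),\\ q(Aw^k)&\le\|\eta^k\|\big(\|A\|\|w^k-y\|+\sqrt{p_k(y)}\big).\end{aligned} \tag{2.3}$$

*Proof.* The left side of (2.2) minus the right side equals

$$\langle y-P_{C_k}y,\,P_{C_k}y-z\rangle+\langle Ay-P_{Q_k}Ay,\,P_{Q_k}Ay-Az\rangle,$$

which is nonnegative by (2.1). The definitions of $C_k$ and $Q_k$ give $c(w^k)\le\langle\xi^k,w^k-P_{C_k}y\rangle$ and $q(Aw^k)\le\langle\eta^k,Aw^k-P_{Q_k}Ay\rangle$. Now (2.3) follows from the Cauchy–Schwarz and triangle inequalities. □

## 3. Main Results

We first recall the method of [12]. It uses auxiliary closed convex sets $X_k\subseteq\mathbb R^N$.

**Algorithm 1** ([12]).

**Step 0.** Fix $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1>0$ and $x^0,x^1\in\mathbb R^N$. Start with $k=1$.

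**Step 1.** Put

$$w^k=\begin{cases}x^k,&k\text{ even},\\ x^k+\alpha_k(x^k-x^{k-1}),&k\text{ odd},\end{cases}\qquad y^k=P_{X_k}\big(w^k-\lambda_kF_k(w^k)\big). \tag{3.1}$$

Stop if $y^k=w^k$. Otherwise put

$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\mu\|w^k-y^k\|}{\|F_k(w^k)-F_k(y^k)\|}\right\}, \tag{3.2}$$

where the fraction is read as $+\infty$ if its denominator vanishes.

**Step 2.** Put

$$d^k=w^k-y^k-\lambda_k\big(F_k(w^k)-F_k(y^k)\big),$$

$$\varphi_k=\langle w^k-y^k,d^k\rangle+\lambda_kp_k(y^k),\qquad \rho_k=\frac{\varphi_k}{\|d^k\|^2}.$$

In version (I), take

$$x^{k+1}=w^k-\gamma\rho_kd^k. \tag{3.3}$$

In version (II), take

$$x^{k+1}=P_{X_k}\big(w^k-\gamma\rho_k\lambda_kF_k(y^k)\big). \tag{3.4}$$

Increase $k$ by one and repeat from Step 1.

**Assumption 3.1.** Let $\tau=2/\gamma$ in version (I) and $\tau=2-\gamma/2$ in version (II), so that $\tau>1$.

(i) There is $\varepsilon>0$ such that $\varepsilon\le1+\alpha_k\le\tau-\varepsilon$ for all $k$.

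(ii) There is a closed convex set $X$ such that $S:=\Gamma\cap X$ is nonempty and $S\subseteq X_k\subseteq X$ for all $k$.

This assumption is in force for the rest of the section.

**Remark 3.1.** (a) Condition (i) follows from (1.2). Condition (ii) covers the algorithm as stated in [12], where $X_k=X$ is a fixed set containing a solution. With $X=\mathbb R^N$, it also covers all choices $X_k\supseteq\Gamma$, including the choice $X_k=C_k$ of the experiments in [12]. More general varying sets are discussed in Section 4.

(b) If $d^k=0$, then $\rho_k$ is undefined in [12], and we set $\rho_k=0$. By Lemma 3.1 this happens only finitely often, so the convention plays no role.

(c) If the algorithm stops, then $w^k\in\Gamma$. Indeed, when $y^k=w^k$, (2.1) gives $\langle F_k(w^k),w^k-z\rangle\le0$ for $z\in S$. Hence $p_k(w^k)=0$ by (2.2), and (2.3) gives $c(w^k)\le0$ and $q(Aw^k)\le0$. In the two lemmas below we suppose that the algorithm does not stop.

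**Lemma 3.1.** *There are $\sigma>0$ and $k_0$ such that, for all $k\ge k_0$, we have $d^k\ne0$, $\rho_k\ge1/2$ and*

$$\rho_k\varphi_k\ge\sigma\big(\|w^k-y^k\|^2+p_k(y^k)\big). \tag{3.5}$$

*Proof.* By (3.2), the sequence $\{\lambda_k\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so it has a limit $\bar\lambda>0$. Fix $\delta\in(\mu,1)$ and write $a=w^k-y^k\ne0$. For all large $k$, (3.2) gives

$$\|a-d^k\|=\lambda_k\|F_k(w^k)-F_k(y^k)\|\le\frac{\mu\lambda_k}{\lambda_{k+1}}\|a\|\le\delta\|a\|.$$

Therefore $d^k\neq0$, and

$$\begin{aligned}2\varphi_k&=\|d^k\|^2+\|a\|^2-\|a-d^k\|^2+2\lambda_kp_k(y^k)\\&\ge\|d^k\|^2+(1-\delta^2)\|a\|^2+2\bar\lambda p_k(y^k).\end{aligned}$$

This yields $\rho_k\ge1/2$, and then (3.5) with $\sigma=\frac14\min\{1-\delta^2,2\bar\lambda\}$. □

**Lemma 3.2.** *For $k\ge k_0$, $z\in S$ and $t\in(0,\tau)$,*

$$\|w^k+t(x^{k+1}-w^k)-z\|^2\le\|w^k-z\|^2-h(t)\rho_k\varphi_k, \tag{3.6}$$

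*where $h$ is the positive continuous function on $(0,\tau)$ given by*

$$h(t)=t\gamma(2-t\gamma)\ \text{ in version (I)},\qquad h(t)=t\gamma\Big(2-\frac{\gamma}{2-t}\Big)\ \text{ in version (II)}.$$

*Proof.* We drop the index $k$ and write $x^+=x^{k+1}$ and $s=w-x^+$. After expanding the square, (3.6) reads

$$\Delta:=2\langle s,w-z\rangle-t\|s\|^2\ge\frac{h(t)}{t}\rho\varphi. \tag{3.7}$$

Since $w-\lambda F(w)-y=d-\lambda F(y)$, inequality (2.1) gives $\lambda\langle F(y),u-y\rangle\ge\langle d,u-y\rangle$ for $u\in X_k$. Adding $\lambda$ times (2.2), we find

$$\lambda\langle F(y),u-z\rangle\ge\varphi-\langle d,w-u\rangle,\quad\forall u\in X_k. \tag{3.8}$$

In version (I), take $u=z$ to get $\langle d,w-z\rangle\ge\varphi$. Since $s=\gamma\rho d$ and $\rho\|d\|^2=\varphi$, it follows that $\Delta\ge(2\gamma-t\gamma^2)\rho\varphi$. This is (3.7).

In version (II), apply (2.1) to the projection (3.4), and then (3.8) with $u=x^+$:

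$$\langle s,x^+-z\rangle\ge\gamma\rho\lambda\langle F(y),x^+-z\rangle\ge\gamma\rho\big(\varphi-\langle d,s\rangle\big).$$

Since $w-z=s+(x^+-z)$ and $t<2$, completing the square in $s$ gives

$$\Delta\ge2\gamma\rho\varphi-2\gamma\rho\langle d,s\rangle+(2-t)\|s\|^2\ge2\gamma\rho\varphi-\frac{\gamma^2\rho^2\|d\|^2}{2-t}.$$

As $\rho\|d\|^2=\varphi$, this is again (3.7). □

The next theorem contains Theorems 3.1 and 3.2 of [12].

**Theorem 3.1.** *Under Assumption 3.1, each version of Algorithm 1 either stops at a point $w^k\in\Gamma$ or generates a sequence $\{x^k\}$ that converges to a point of $\Gamma$.*

*Proof.* By Remark 3.1(c), we may suppose that the algorithm does not stop. If $k$ is odd, then $w^{k+1}=x^{k+1}$. If $k$ is even, then $x^k=w^k$, so $w^{k+1}=x^{k+1}+\alpha_{k+1}(x^{k+1}-w^k)$. Thus

$$w^{k+1}=w^k+t_k(x^{k+1}-w^k),\qquad t_k=\begin{cases}1,&k\text{ odd},\\1+\alpha_{k+1},&k\text{ even}.\end{cases} \tag{3.9}$$

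The numbers $t_k$ lie in a compact subset of $(0,\tau)$, so $\kappa:=\sigma\inf_kh(t_k)>0$. By (3.5) and (3.6), for $k\ge k_0$ and $z\in S$,

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\kappa\big(\|w^k-y^k\|^2+p_k(y^k)\big). \tag{3.10}$$

Hence $\{w^k\}$ is bounded, $\|w^k-y^k\|\to0$ and $p_k(y^k)\to0$.

Let $\hat x$ be a cluster point of $\{w^k\}$. The subgradients $\xi^k$ and $\eta^k$ are bounded, so (2.3) with $y=y^k$ gives $c(\hat x)\le0$ and $q(A\hat x)\le0$. Also $\hat x\in X$, because $y^k\in X$ and $w^k-y^k\to0$. Thus $\hat x\in S$.

By (3.10) with $z=\hat x$, the sequence $\|w^k-\hat x\|$ is eventually nonincreasing. A subsequence of it tends to zero, so $w^k\to\hat x$. Finally, since $\inf_kt_k>0$, (3.9) gives

$$x^{k+1}=w^k+\frac{w^{k+1}-w^k}{t_k}\to\hat x.\qquad\square$$

## 4. An Example

It is remarked without proof in [12, Remark 3.1(ii)] that convergence persists for arbitrary varying sets $X_k$ whose intersection contains a solution. That condition is weaker than Assumption 3.1(ii), and the following example shows that it is not sufficient.

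**Example 4.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $A=I$ and $c=q\equiv-1$, so that $\Gamma=\mathbb C$, $F_k=0$ and $p_k=0$. Take $x^0=x^1=1$, $\gamma=1$ and $\alpha_k=-1/2$. Both conditions in (1.2) hold with $\varepsilon=1/4$.

Define $X_k$ recursively as the line $\mathbb R e^{i/k}w^k$. Every $X_k$ contains the solution $0$. As long as $w^k\ne0$, we have $d^k=w^k-y^k\neq0$ and $\rho_k=1$, and both versions give

$$x^{k+1}=y^k=\cos(1/k)\,e^{i/k}w^k.$$

Identity (3.9) depends only on (3.1). It gives $w^{k+1}=m_kw^k$, where

$$m_k=1-t_k+t_k\cos(1/k)\,e^{i/k},\qquad t_k\in\{1/2,1\}.$$

Each $m_k$ has positive real part, so $w^k$ never vanishes. Moreover, $\log m_k=it_k/k+O(k^{-2})$. Hence $|w^k|$ has a positive limit, while the argument of $w^k$ tends to infinity in steps that tend to zero. Therefore $x^{2k}=w^{2k}$ does not converge.

## 5. Conclusion

In terms of its extrapolated points, the method of [12] is a relaxed projection and contraction method without inertia. Under Assumption 3.1, both of its convergence theorems follow from the one-step inequality (3.10). The same inequality shows that version (II) converges whenever the inertial parameters stay in a compact subset of $(-1,\,1-\gamma/2)$, so they need not be negative.
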